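# Mislearning from One Correct Demonstration

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a correct demonstration can harm Approximate Policy Iteration with Demonstration (APID), which adds large-margin expert constraints to Bellman error minimization. It can, even with a tabular value function, the exact Bellman operator and uniform coverage. In a simple example, one correct demonstration sends all but an exponentially small fraction of the initial policies to the worst policy, where APID stays. We then identify a concentrability coefficient $\kappa$ with a sharp threshold. If $\kappa<1$ and its policies follow the demonstrations, APID converges geometrically to an optimal policy. For every $\varepsilon>0$, deciding whether it ever finds one is PSPACE-complete when $\kappa\le 1+\varepsilon$. This holds with a single demonstration, for any fixed discount factor, on problems that ordinary policy iteration solves in two iterations. Finally, we prove that freezing the Bellman target removes the failure and restores the strongly polynomial iteration bound of policy iteration.

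## 1 Introduction

A common way to use an expert in reinforcement learning (RL) is to require that each demonstrated action have a higher estimated value than its alternatives, by a margin. Kim, Farahmand, Pineau and Precup [1] built this requirement into policy evaluation and called the resulting algorithm APID. The same margin loss appears in later methods, including RLED [2] and DQfD [3]. The analysis in [1] bounds the Bellman error of one iteration. For a fixed weight on the expert data, that bound does not vanish as the RL data grow, and it does not determine where the iterations lead.

The usual concern is that the expert may be wrong. We study the case in which the expert is right, so that the optimal action-value function satisfies every margin constraint. One might expect such constraints to be harmless. However, APID imposes them on the value of the *current* policy, and an action that is best for the expert can be poor for a learner who has not mastered what follows it. APID resolves this conflict by altering the rewards. The altered rewards can favour the very mistakes that caused the conflict.

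Our main contribution is a sharp threshold for this feedback. Below the threshold, the feedback dies out geometrically. Arbitrarily close above it, one correct demonstration can make APID simulate any polynomial-space computation. We also give an example in which APID learns to prefer a pit to the goal, and we analyze a variant that uses the same data and margin loss but always converges.

## 2 Algorithms

Consider a finite MDP with states $\mathcal X$, state-action pairs $\mathcal Z$, rewards $|r|\le R_{\max}$ and discount factor $\gamma\in(0,1)$. The available actions may depend on the state. Policies are deterministic, and $P^\pi$ is the transition matrix on $\mathcal Z$ under $\pi$. We write $T^\pi Q=r+\gamma P^\pi Q$, $T^*Q=\max_\pi T^\pi Q$, $D^\pi=(I-\gamma P^\pi)^{-1}$ and $Q_{\max}=R_{\max}/(1-\gamma)$. For weights $\nu$, let $\|f\|_\nu^2=\sum_z\nu(z)f(z)^2$ and $\|f\|_{1/\nu}^2=\sum_z f(z)^2/\nu(z)$.

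Demonstrations $\mathcal D_{\rm E}=\{(X_i,A_i)\}_{i=1}^m$ define the hinge loss

$$H(Q)=\frac1m\sum_{i=1}^m\Big[1-Q(X_i,A_i)+\max_{b\ne A_i}Q(X_i,b)\Big]_+ .$$

Let $\nu$ be the distribution of the state-action pairs in the RL data, and let $\alpha>0$. Starting from $\pi_0$, APID computes

$$\hat Q_k=\operatorname*{argmin}_{Q\in\mathbb R^{\mathcal Z}}\ \|Q-T^{\pi_k}Q\|_\nu^2+\alpha H(Q) \tag{1}$$

and takes $\pi_{k+1}$ greedy for $\hat Q_k$, breaking ties in a fixed order. This is problem (2) of [1] with a tabular function space and no regularizer. Without the hinge loss, it is exact policy iteration.

The residual $u=Q-T^\pi Q$ determines $Q$ through $Q=D^\pi(r+u)$. Thus APID evaluates $\pi$ exactly, but for the reward $r+u$. We call $u$ the *fictitious reward*.

For comparison, we define a variant in which the minimization cannot move the Bellman target. Given a closed convex set $\mathcal F\subseteq\mathbb R^{\mathcal Z}$, let

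$$S(Y)=\operatorname*{argmin}_{Q\in\mathcal F}\ \|Q-Y\|_\nu^2+\alpha H(Q).$$

*Frozen-target APID* solves

$$Q_k=S(T^{\pi_k}Q_k) \tag{2}$$

and takes $\pi_{k+1}$ greedy for $Q_k$. This differs from the LSTD-like problem (4) of [1], which reduces to (1) for the empirical MDP in the unregularized tabular case.

## 3 Theoretical Analysis

We use two assumptions, both favourable to APID.

**Assumption A1 (Coverage)** We have $\nu(z)>0$ for all $z\in\mathcal Z$. The same $\nu$, $\mathcal D_{\rm E}$ and $\alpha$ are used at every iteration.

**Assumption A2 (Correct Demonstrations)** $H(Q^*)=0$.

Under A2, each demonstrated state $x$ has a unique optimal action $\pi_E(x)$, and this is the action shown. We call the other pairs at $x$ *rejected* and denote their total weight under $\nu$ by $\rho(x)$. A policy is *obedient* if it uses no rejected pair.

For a sequence $\boldsymbol\pi=(\pi^1,\pi^2,\dots)$ of obedient policies, let $d_x^{\boldsymbol\pi}$ be the row indexed by $(x,\pi_E(x))$ of $\sum_{t\ge0}\gamma^tP^{\pi^1}\cdots P^{\pi^t}$. This is the discounted occupancy that follows the demonstrated action. Define

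$$C_j(x)=\sup\big\|d_x^{\boldsymbol\pi}-d_x^{\boldsymbol\pi'}\big\|_{1/\nu},\qquad \kappa=\frac12\Big\|\sum_{j\ge0}C_j\Big\|_\rho .$$

The supremum is over obedient sequences with the same first $j$ terms, and the $\rho$-norm sums over demonstrated states. The coefficient $\kappa$ does not depend on the rewards. It is large when rejected actions are well covered relative to the consequences of later decisions.

**Theorem 1 (Below the threshold).** *Let A1 and A2 hold. Suppose that $\alpha>4mQ_{\max}^2$, or that $\alpha>0$ is arbitrary and the greedy step is restricted to obedient policies. If $\kappa<1$, there are $c<\infty$ and $\theta<1$ such that, for every $\pi_0$,*

$$\|Q^*-Q^{\pi_k}\|_\infty\le c\,\theta^k .$$

*Moreover, $\pi_k$ is optimal for all sufficiently large $k$.*

**Theorem 2 (Above the threshold).** *Fix rational $\gamma\in(0,1)$ and $\alpha>0$. Given a rational instance satisfying A1 and A2 and a policy $\pi_0$, it is PSPACE-complete to decide whether APID ever produces an optimal policy. This remains true under either of the following restrictions:*

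*(a) $m=1$ and $\kappa\le1+\varepsilon$, for any fixed $\varepsilon>0$;*

*(b) $\nu$ is uniform and $m$ is any fixed integer greater than $4(1-\gamma)^2/\gamma^4$. In particular, $m=1$ suffices when $\gamma>\sqrt3-1$.*

*In the hard instances, $R_{\max}\le1/\gamma$, every trajectory involves at most two choices, both binary, and all iterates are obedient. Either APID reaches the optimal policy and stays there, or $V^*(x)-V^{\pi_k}(x)\ge1/2$ at a demonstrated state $x$ for every $k$.*

All proofs are in the supplementary material. Theorem 2(a) shows that the constant $1$ in Theorem 1 cannot be increased, for any $\gamma$. The hardness concerns the behaviour of APID and not the MDPs, which policy iteration solves in two iterations from any start. Applying the reduction to a binary counter gives instances on which one correct demonstration raises the number of iterations from two to $2^{|\mathcal X|^{\Omega(1)}}$.

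Theorem 1 also gives a way to make APID safe in every MDP. If $\nu_0$ is the least weight of a pair that is not rejected, then

$$C_j(x)\le\frac{\sqrt2\,\gamma^{j+1}}{(1-\gamma)\sqrt{\nu_0}}, \tag{3}$$

because the two occupancies differ only through nonnegative tails of mass $\gamma^{j+1}/(1-\gamma)$. Hence $\kappa<1$ whenever $\sum_x\rho(x)\le2(1-\gamma)^4\nu_0$. Under the other hypotheses of the theorem, it is enough to down-weight the RL data on rejected actions.

Freezing the target needs no condition on $\kappa$ or $\alpha$.

**Theorem 3 (Frozen target).** *Let A1 hold. Let $\mathcal F$ be nonempty, closed and convex, and closed under pointwise maximum, pointwise minimum and addition of constants.*

*(a) For arbitrary demonstrations, $ST^\pi$ and $ST^*$ are $\gamma$-contractions in the supremum norm. The iterates (2) increase to the fixed point $Q^\circ$ of $ST^*$, and*

$$\|Q^\circ-Q_{k+1}\|_\infty\le\gamma\|Q^\circ-Q_k\|_\infty,\qquad \|Q^\circ-Q^*\|_\infty\le\frac{\|S(Q^*)-Q^*\|_\infty}{1-\gamma}.$$

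*(b) If A2 holds and $Q^*\in\mathcal F$, then $Q^\circ=Q^*$, and $\pi_k$ is optimal for every*

$$k\ge(|\mathcal Z|-|\mathcal X|)\Big\lceil\frac1{1-\gamma}\ln\frac1{1-\gamma}\Big\rceil .$$

The conditions on $\mathcal F$ hold for the tabular space, for state aggregation, and for the functions with at most a given Lipschitz constant. The bound in (b) equals Scherrer's bound [4] for exact policy iteration.

## 4 Example: Goal or Pit

The following problem shows the failure with uniform coverage and a single rewarding state. Put $B=\gamma^2/(1-\gamma)$ and choose a positive integer $L<B/4$.

There are two absorbing states, a *goal* and a *pit*. The goal pays $R=2/5$ per step, and all other rewards are zero. At the start state $x$, the expert demonstrates an action $a$ that leads to a uniformly random state among $y_1,\dots,y_L$. Each $y_i$ has a good action leading to the goal and a bad action leading to the pit. The other action $b$ at $x$ leads to a state $o$. From $o$, the agent falls into the pit with probability $3/B$ and otherwise reaches the goal.

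Since $Q^*(x,a)-Q^*(x,b)=3R=6/5$, the demonstration is correct. Let $\pi_{\rm bad}$ play $a$ at $x$ and the bad action at every $y_i$. It has the lowest possible value at every state.

**Theorem 4.** *Let $\nu$ be uniform, $\alpha\ge1$ and $1\le p<\infty$. Run APID with the residual loss $\sum_z\nu(z)|u(z)|^p$, using any minimizer. If $\pi_0$ takes the bad action at even one $y_i$, then $\pi_k=\pi_{\rm bad}$ for all $k\ge1$. Moreover, $\hat Q_1$ is a local minimizer, but not a global one, of*

$$\sum_z\nu(z)\,|(Q-T^*Q)(z)|^p+\alpha H(Q). \tag{4}$$

For instance, take $\gamma=0.99$, $L=24$ and $\alpha=1$, the weight per demonstration used in [1] for optimal experts. The optimal return from $x$ is about $39.2$, and the rejected action earns about $38.0$. From a uniformly random initial policy, APID ends with return $0$ with probability $1-2^{-24}$.

To see why, note that an imperfect learner reaches the pit more often after $a$ than after $b$. The cheapest way to explain the expert's preference for $a$ is then to value the pit above the goal. The greedy step acts on this explanation, and the next evaluation confirms it.

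The failure survives sampling. Consider problem (4) of [1] with indicator features, a fixed batch of $n$ i.i.d. transitions from uniform pairs, and regularization coefficients tending to zero as $n\to\infty$. The coefficients of its quadratic part converge almost surely to those of (1), which is strongly convex, so its minimizers converge too. There are finitely many policies, and the greedy comparisons in the proof are strict. The conclusion $\pi_k=\pi_{\rm bad}$ for all $k\ge1$ therefore holds with probability tending to one.

## 5 Discussion

We know of no earlier convergence criterion for APID, nor of an example in which correct demonstrations make it fail. Chemali and Lazaric [5] analyze performance across iterations for a different, classification-based method. Objective (4) is that of RLED [2]. Lee and Yang [6] prove that, in the tabular case with $p=2$ and no hinge loss, its only stationary point is $Q^*$. Theorem 4 shows that one correct margin constraint destroys this property. Young and Sutton [7] show that approximate policy iteration can converge to the worst policy because of state aliasing and on-policy weighting. Neither is present here.

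Fearnley and Savani [8] prove PSPACE-completeness for policy iteration with Dantzig's switching rule in undiscounted MDPs. At a fixed discount factor, exact policy iteration is strongly polynomial [9, 4], so the hardness in Theorem 2 is due to the demonstration. Banihashem et al. [10] show that it is NP-hard to find the cheapest reward change that forces admissible behaviour. Under A2, no change is needed at all, and our hardness comes from the iteration itself.

Several of our tools are known. Piot et al. [2] also read Bellman residuals as rewards. Inequality (6) below is the error propagation inequality of Munos [11]. Equation (2) has the form of the regularized fixed point of Kolter and Ng [12], and it holds the target fixed as DQfD does [3]. The proof of Theorem 3 combines Topkis's monotonicity argument [13], the principle that monotone evaluation steps make policy iteration converge [14], and action elimination [9, 4]. Its additional ingredient is that the margin loss is submodular and unchanged by adding constants.

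Our results concern finite MDPs and a fixed $\alpha$. They do not contradict the bound in [1], and they do not address schedules with $\alpha\to0$. The threshold is sharp in the worst case, so an individual problem with $\kappa>1$ may still be benign. The case $\kappa=1$ remains open.

---

# Supplementary Material: Proofs

Since $Q\mapsto Q-T^\pi Q$ is an affine bijection, problem (1) is strongly convex and has a unique solution.

## A Proof of Theorem 1

We first bound the fictitious reward that an obedient policy can collect.

**Lemma 5.** *Assume A1 and A2, and let $\pi$ be obedient. Let $u$ be the residual of the solution of (1) for $\pi$, and let $\bar u$ be $u$ with its entries at rejected pairs set to zero. For demonstrated $x$, put $\Delta(x)=(Q^*-Q^\pi)(x,\pi_E(x))$. Then $\|\bar u\|_\nu\le\frac12\|\Delta\|_\rho$.*

*Proof.* Let $\tilde u(x,b)=-\Delta(x)$ at rejected pairs and $\tilde u=0$ elsewhere. Obedience gives $P^\pi\tilde u=0$, so $\tilde Q=Q^\pi+\tilde u$ has residual $\tilde u$. At each rejected pair,

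$$\tilde Q(x,\pi_E(x))-\tilde Q(x,b)=Q^*(x,\pi_E(x))-Q^\pi(x,b)\ge1,$$

by A2 and $Q^\pi\le Q^*$. Thus $H(\tilde Q)=0$.

By convexity, $H\le H(\hat Q)$ on the segment from the solution $\hat Q$ to $\tilde Q$. The quadratic term must therefore have a nonnegative derivative at $\hat Q$ along this segment, that is, $\langle u,\tilde u-u\rangle_\nu\ge0$. Equivalently,

$$\|u-\tilde u/2\|_\nu\le\tfrac12\|\tilde u\|_\nu=\tfrac12\|\Delta\|_\rho .$$

Dropping the rejected coordinates on the left proves the claim. $\square$

*Proof of Theorem 1.* The objective (1) at $Q^*$ is at most $4Q_{\max}^2$. If $\alpha>4mQ_{\max}^2$, each hinge term of $\hat Q_k$ is therefore less than $1$, and every demonstrated action is strictly greedy. So under either hypothesis, $\pi_{k+1}$ is obedient and is greedy among obedient policies.

Fix an optimal policy $\pi^*$, which is obedient by A2, and write $P_*=P^{\pi^*}$. Let $P_k$, $D_k$ and $u_k$ be the quantities belonging to $\pi_k$, and put $\Delta_k=Q^*-Q^{\pi_k}\ge0$. For $k\ge1$ we have $T^{\pi_{k+1}}\hat Q_k\ge T^{\pi_k}\hat Q_k=\hat Q_k-u_k$, so

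$$Q^{\pi_{k+1}}-\hat Q_k=D_{k+1}\big(T^{\pi_{k+1}}\hat Q_k-\hat Q_k\big)\ge-D_{k+1}u_k .$$

Applying $T^{\pi_{k+1}}$ and using greediness again gives

$$Q^{\pi_{k+1}}\ge T^{\pi^*}\hat Q_k-\gamma P_{k+1}D_{k+1}u_k. \tag{5}$$

Since $Q^*-T^{\pi^*}\hat Q_k=\gamma P_*(\Delta_k-D_ku_k)$, inequality (5) yields

$$\Delta_{k+1}\le\gamma P_*\Delta_k+E_ku_k,\qquad E_k=\gamma P_{k+1}D_{k+1}-\gamma P_*D_k. \tag{6}$$

All three policies are obedient, so $E_ku_k=E_k\bar u_k$.

The row of $(\gamma P_*)^jE_k$ at $(x,\pi_E(x))$ is the difference of two occupancies. The first follows $\pi^*$ for $j$ steps and then $\pi_{k+1}$. The second follows $\pi^*$ for $j+1$ steps and then $\pi_k$. The row therefore has $1/\nu$-norm at most $C_j(x)$. Put $s_k=\|\bar u_k\|_\nu$. Unrolling (6) and applying the Cauchy–Schwarz inequality, we obtain

$$\Delta_k(x,\pi_E(x))\le2Q_{\max}\gamma^{k-1}+\sum_{j=0}^{k-2}C_j(x)\,s_{k-1-j}. \tag{7}$$

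By (3), $\kappa_\theta=\frac12\|\sum_j\theta^{-j-1}C_j\|_\rho$ is continuous for $\theta\in(\gamma,1]$. Choose $\theta\in(\gamma,1)$ with $\kappa_\theta<1$, and let $A=Q_{\max}/(1-\kappa_\theta)$. Suppose that $s_i\le A\theta^{i-1}$ for $1\le i<k$. Then Lemma 5, (7) and $\sum_x\rho(x)\le1$ give

$$s_k\le Q_{\max}\theta^{k-1}+\kappa_\theta A\theta^{k-1}=A\theta^{k-1}.$$

By induction, this holds for all $k\ge1$. Now (6) gives $\|\Delta_{k+1}\|_\infty\le\gamma\|\Delta_k\|_\infty+O(\theta^k)$, and hence $\|\Delta_k\|_\infty=O(\theta^k)$.

There are finitely many policies, so $Q^{\pi_k}=Q^*$ for all large $k$. For such $k$, the objective (1) vanishes at $Q^*$. Thus $\hat Q_k=Q^*$ and $\pi_{k+1}$ is optimal. $\square$

## B Proof of Theorem 2

We need two auxiliary results.

**Lemma 6.** *Suppose that the only demonstration is $(x,a)$, and that $x$ has one other action $b$. Let $g$ be row $(x,a)$ of $D^\pi$ minus row $(x,b)$. The solution of (1) for $\pi$ has residual*

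$$u=\mu\,g/\nu,\qquad \mu=\min\Big\{\frac\alpha2,\ \frac{[1-g\cdot r]_+}{\|g\|_{1/\nu}^2}\Big\}.$$

*Proof.* The objective is $\|u\|_\nu^2+\alpha[1-g\cdot r-g\cdot u]_+$. For a given value of $g\cdot u$, the norm is least when $u$ is a multiple of $g/\nu$. Minimizing over the multiple gives $\mu$. $\square$

**Lemma 7.** *Let $W$ be an $N\times N$ integer matrix whose rows have $\ell_1$-norm $2$, let $\sigma^0\in\{\pm1\}^N$, and define $\sigma^{k+1}_i=\operatorname{sign}(1+W_i\cdot\sigma^k)$. It is PSPACE-hard to decide whether $\sigma_1^k=+1$ for some $k$.*

*Proof.* This is the standard iterated-circuit argument (cf. [15]). Reading $+1$ as true, $\operatorname{sign}(1-\sigma_j-\sigma_l)$ is a NAND gate and $\operatorname{sign}(1+2\sigma_j)$ is a copy gate. Write the one-step map $\Phi$ of a polynomial-space machine as a layered circuit of such gates, of polynomial size and depth $T$. Let the first bit of a configuration indicate acceptance.

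Identify the output layer with the input layer. Initialize this layer with the starting configuration $c$, and the other layers with their values on input $c$. At time $k$, the input layer holds $\Phi^{\lceil k/T\rceil}(c)$. $\square$

Note that $1+W_i\cdot\sigma$ is always an odd integer.

*Proof of Theorem 2.* Each iteration is a rational convex quadratic program, which can be solved exactly in polynomial time [16]. Optimality of a policy can also be tested in polynomial time. It suffices to run as many iterations as there are policies, storing one policy and a counter. So the problem is in PSPACE. For hardness, we reduce from Lemma 7.

**Parameters.** Recall that $B=\gamma^2/(1-\gamma)$. Fix rationals $\eta\in(0,1/8]$ and $\nu_a,\nu_b>0$ such that

$$w:=\frac1{\nu_a}+\frac1{\nu_b}\le\frac{B^2}2(1-5\eta). \tag{8}$$

Put $\tau=\eta/N$ and $M=\lceil\max\{32/(B^2\tau^3),\,2/(\alpha B^2)\}\rceil$.

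The start state $x$ has actions $a$ and $b$, and $(x,a)$ is the only demonstration. These two pairs have weights $\nu_a$ and $\nu_b$, and every other pair has weight $1$. We compute with these unnormalized weights. This leaves $\kappa$ unchanged and replaces $\alpha$ by $\alpha\Omega$, where $\Omega\ge M$ is the total weight.

**The MDP.** There are absorbing states $\ell_j^+$ and $\ell_j^-$ for $j=0,\dots,N$, each with one action and reward zero. Let $\omega_0=1-\eta$ and $\omega_j=\tau$ for $j\ge1$. For $c\in\mathbb R^{\{0,\dots,N\}}$ with $|c_j|\le\omega_j$, we say that an action *emits* $c$ if it moves to $\ell_j^\pm$ with probability $(\omega_j\pm c_j)/2$. Let $e_j$ be the unit vectors, and extend $W_i$ and $\sigma$ by zero in coordinate $0$.

From $x$, the agent moves to a middle state. There are $M$ copies of each type below, and the copies share the listed probability equally. Here $i=1,\dots,N$.

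| Type | Reached from | Probability | Action | Emits | Reward |
|---|---|---|---|---|---|
| $y$ | $(x,a)$ | $1-\eta$ | bad | $(1-\eta)e_0$ | $0$ |
| | | | good | $-(1-\eta)e_0+\tau e_1$ | $(1-\eta)^3/\gamma$ |
| $o$ | $(x,b)$ | $1-\eta$ | single action | $0$ | $0$ |
| $s_i^+$ | $(x,a)$ | $\tau$ | $\beta=\pm1$ | $\beta\frac\tau4(W_i+\frac12e_i)$ | $\beta\tau^3/(32\gamma)$ |
| $s_i^-$ | $(x,b)$ | $\tau$ | $\beta=\pm1$ | $\beta\frac\tau4(W_i-\frac12e_i)$ | $\beta\tau^3/(32\gamma)$ |

Finally, set $r(x,b)=0$ and $r(x,a)=1-\Lambda/B^2$, where

$$\Lambda=w+\frac{2\gamma^2\big((1-\eta)^2+N\tau^2\big)}M+\frac{B^2}2\Big((1-\eta)^4+\frac{N\tau^4}{16}\Big).$$

The instance has polynomial size. By (8), the choice of $M$ and the inequality $1-4\eta\le(1-\eta)^4$,

$$\frac\Lambda{B^2}\le\frac{1-5\eta}2+\frac\eta{16}+\frac{(1-\eta)^4}2+\frac\eta{32}<(1-\eta)^4. \tag{9}$$

In particular, $0<r(x,a)<1$.

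**The demonstration is correct.** Say that a policy *stores* $\sigma$ if it plays $\sigma_i$ at all copies of $s_i^+$ and $s_i^-$. The rewards at these states then cancel in $Q^\pi(x,a)-Q^\pi(x,b)$. If the policy also plays good at all copies of $y$, then by (9),

$$Q^\pi(x,a)-Q^\pi(x,b)=1-\Lambda/B^2+(1-\eta)^4>1. \tag{10}$$

The optimal policy is of this kind, with $\sigma=(1,\dots,1)$. So A2 holds.

**One iteration.** Call a policy *locked* if it plays bad at all copies of $y$. Let $\pi$ be locked and store $\sigma$. Its expected emission after $a$ minus its expected emission after $b$ is

$$\bar c=(1-\eta)^2e_0+\frac{\tau^2}4\sigma,$$

because the rows $W_i$ cancel between $s_i^+$ and $s_i^-$. The nonzero entries of the vector $g$ in Lemma 6 are:

- $+1$ at $(x,a)$ and $-1$ at $(x,b)$;
- $\pm\gamma q/M$ at the chosen pair of each middle state whose type has probability $q$;
- $\pm B\bar c_j/2$ at $\ell_j^\pm$.

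Thus $\|g\|_{1/\nu}^2=\Lambda$ and $g\cdot r=1-\Lambda/B^2$, whatever $\sigma$ is. Since $\alpha\Omega/2\ge1/B^2$, Lemma 6 gives $\mu=1/B^2$. It follows that $\hat Q(x,a)-\hat Q(x,b)=1$, so the next policy is obedient.

We have $\hat Q(\ell_j^\pm)=\pm\bar c_j/(2B(1-\gamma))=\pm\bar c_j/(2\gamma^2)$. Hence a middle pair $z$ that emits $c$ satisfies

$$2\gamma\hat Q(z)=2\gamma r(z)+c\cdot\bar c+2\gamma u(z).$$

At each middle state, the last term vanishes except at the current action. There its absolute value is at most $2\gamma^2/(B^2M)<\tau^3/16$. Up to an error strictly smaller than $\tau^3/16$, we therefore have

$$2\gamma\big(\hat Q(s_i^\pm,+1)-\hat Q(s_i^\pm,-1)\big)\approx\frac{\tau^3}8\Big(1+W_i\cdot\sigma\pm\frac{\sigma_i}2\Big),$$

$$2\gamma\big(\hat Q(y,\text{good})-\hat Q(y,\text{bad})\big)\approx\frac{\tau^3}4\sigma_1 .$$

Since $1+W_i\cdot\sigma$ is odd, the first right-hand side has its sign and has absolute value at least $\tau^3/16$. So the next policy stores $\operatorname{sign}(1+W\sigma)$. It is locked if $\sigma_1=-1$, and it plays good at every copy of $y$ if $\sigma_1=+1$.

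**The whole run.** Let $\pi_0$ be obedient and locked, and let it store $\sigma^0$. If $\sigma_1^k=-1$ for all $k$, every $\pi_k$ is locked. Then $V^*(x)-V^{\pi_k}(x)\ge(1-\eta)^4\ge1/2$ for all $k$.

Otherwise, let $k$ be the first time at which $\sigma_1^k=+1$. The policy $\pi_{k+1}$ satisfies (10), so $\hat Q_{k+1}=Q^{\pi_{k+1}}$. This function equals $Q^*$ at the middle states and prefers $a$ at $x$. Hence $\pi_{k+2}$ is optimal, and by A2 so are all later iterates. This completes the reduction.

**Restriction (a).** Only one decision follows $(x,a)$, so $C_j(x)=0$ for $j\ge1$. The squared distance between two occupancies from $(x,a)$ is at most $2/M$ on the middle pairs and at most $2B^2$ on the absorbing states. Thus $C_0(x)^2\le2B^2(1+\eta)$. Choose $1/\nu_a=B^2\eta/2$ and $1/\nu_b=B^2(1-6\eta)/2$. Then (8) holds, and

$$\kappa^2=\frac{\nu_b\,C_0(x)^2}4\le\frac{1+\eta}{1-6\eta}.$$

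This is at most $(1+\varepsilon)^2$ for small enough $\eta$.

**Restriction (b).** Give every pair weight $1$, and use $m$ copies of $x$, each demonstrated once. The copies are never entered, so (1) is invariant under permuting them, and so is its unique minimizer. On such symmetric functions, (1) is the problem above with $\nu_a=\nu_b=m$. Condition (8) holds for small $\eta$ whenever $m>4/B^2$. Finally, $B>2$ exactly when $\gamma>\sqrt3-1$. $\square$

## C Proof of Theorem 3

**Lemma 8.** *The map $S$ is order preserving and nonexpansive in the supremum norm.*

*Proof.* Each hinge term equals $\max_b\big(Q(X_i,b)+\mathbf 1\{b\ne A_i\}\big)-Q(X_i,A_i)$. It follows that $H$ is unchanged by adding constants, and that

$$H(Q\wedge Q')+H(Q\vee Q')\le H(Q)+H(Q').$$

Let $Y\le Y'$, $Q=S(Y)$ and $Q'=S(Y')$. Comparing one coordinate at a time gives

$$\|Q\wedge Q'-Y\|_\nu^2+\|Q\vee Q'-Y'\|_\nu^2\le\|Q-Y\|_\nu^2+\|Q'-Y'\|_\nu^2 .$$

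So replacing $(Q,Q')$ by $(Q\wedge Q',Q\vee Q')$ does not increase the sum of the two objectives. The minimizers are unique, and hence $Q=Q\wedge Q'\le Q'$.

Also, $S(Y+c)=S(Y)+c$ for constants $c$. For arbitrary $Y,Y'$ and $c=\|Y-Y'\|_\infty$, applying $S$ to $Y-c\le Y'\le Y+c$ proves nonexpansiveness. $\square$

*Proof of Theorem 3.* (a) By Lemma 8, $ST^\pi$ and $ST^*$ are order-preserving $\gamma$-contractions. We have

$$Q_k=ST^{\pi_k}Q_k\le ST^*Q_k=ST^{\pi_{k+1}}Q_k .$$

Iterating $ST^*$ gives $Q_k\le Q^\circ$. Iterating $ST^{\pi_{k+1}}$ gives $Q_k\le ST^*Q_k\le Q_{k+1}$. Therefore $0\le Q^\circ-Q_{k+1}\le ST^*Q^\circ-ST^*Q_k$, which proves the rate. The second bound follows from contraction and $ST^*Q^*=S(Q^*)$.

(b) Here $S(Q^*)=Q^*$, so $Q^\circ=Q^*$. Let $\delta_k=\max_x\big(V^*(x)-Q^*(x,\pi_k(x))\big)$. Contraction gives

$$\|Q^*-Q_k\|_\infty\le\frac{\|ST^{\pi_k}Q^*-S(Q^*)\|_\infty}{1-\gamma}\le\frac{\gamma\delta_k}{1-\gamma}.$$

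Since $Q_k\le Q^*$ and $\pi_{k+1}$ is greedy for $Q_k$, we also have $\delta_{k+1}\le\|Q^*-Q_k\|_\infty$. With (a), this yields $\delta_{k+j}\le\gamma^j\delta_k/(1-\gamma)$ for $j\ge1$.

Let $K=\lceil(1-\gamma)^{-1}\ln(1/(1-\gamma))\rceil$, so that $\gamma^K<1-\gamma$. If $\delta_k>0$, a pair attaining $\delta_k$ is never used from iteration $k+K$ onwards. If $\delta_k=0$, all later policies are optimal. There are at most $|\mathcal Z|-|\mathcal X|$ suboptimal pairs, and the bound follows. $\square$

## D Proof of Theorem 4

Let $\pi$ take the bad action at a fraction $f\ge1/L$ of the states $y_i$, and put $h=Bf-3>1$. Define $g$ as in Lemma 6. It equals $1$ at $(x,a)$, $-1$ at $(x,b)$, $\gamma/L$ at each $(y_i,\pi(y_i))$, $-\gamma$ at $o$, $h$ at the pit, $-h$ at the goal, and $0$ elsewhere. Since $g\cdot r=-Rh$, the residual $u$ minimizes

$$\frac1{|\mathcal Z|}\sum_z|u(z)|^p+\alpha\,[1+Rh-g\cdot u]_+ .$$

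The optimality conditions show that every nonzero $u(z)$ has the sign of $g(z)$. For $p>1$, they also make $|u|$ proportional to $|g|^{1/(p-1)}$. For $p=1$, they confine $u$ to the coordinates where $|g|$ is largest, which are the pit and the goal. In both cases, $t=(u(\text{pit})-u(\text{goal}))/2$ is nonnegative, and $|u(z)|\le t$ at every other pair.

We claim that $g\cdot u\ge1+Rh$. Otherwise $2th\le g\cdot u<1+Rh$, so $t<0.7$. One of the two absorbing states has $|u|\le t$. Moving that entry in the direction of $g$ increases the first term at rate at most

$$\frac{p\,t^{p-1}}{|\mathcal Z|}\le\frac1{(1-t)|\mathcal Z|}<1,$$

by convexity of $t\mapsto t^p$ and $|\mathcal Z|\ge7$. It decreases the second term at rate $\alpha h>1$. This contradicts optimality and proves the claim.

The claim gives $\hat Q(x,a)-\hat Q(x,b)\ge1$ and

$$t\ge\frac{1+Rh}{2+2\gamma+2h}. \tag{11}$$

At each $y_i$,

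$$\hat Q(y_i,\text{bad})-\hat Q(y_i,\text{good})\ge\frac B\gamma(2t-R)-t,$$

which is positive if $t(2-\gamma/B)>R$. By (11), it suffices to show that

$$2>2R(1+\gamma)+\gamma(1+Rh)/B .$$

Now $1+Rh=RBf-1/5<RB$, so the right-hand side is less than $R(2+3\gamma)<5R=2$. Thus $\pi_{\rm bad}$ is the unique greedy policy. It has $f=1$, so the same argument applies at every later iteration.

Finally, $\pi_{\rm bad}$ is the unique greedy policy for all $Q$ near $\hat Q_1$. In that neighbourhood, (4) equals the evaluation objective for $\pi_{\rm bad}$, which $\hat Q_1$ minimizes. The value there is positive by (11), whereas (4) vanishes at $Q^*$. $\square$
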